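# Can pull-gossip replace all-reduce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip methods for distributed training replace all-reduce by one contact per round with a random peer, which a node either reads (pull) or writes to (push). The two patterns send the same number of messages. We prove that their accuracies are exponentially far apart. Let $p$ nodes minimize a quadratic with condition number one, using exact gradients. After $T\gg\log p$ rounds, push-sum has relative error $e^{-\Omega(T)}$. We show that the best pull protocol based on weighted averaging has relative error $(1+o(1))/T$, for $T$ up to a power of $p$. This holds even if the nodes have identifiers and unlimited memory, and coordinate their weights through $p^{1-\delta}$ control bits per message. The exponent is sharp: with $O(p\log p)$ control bits, pull computes the exact average in polylogarithmically many rounds. If some nodes are read more often than others without knowing it, the error has a floor that does not decrease with $T$. The same error bounds hold, up to a constant factor, for linear methods with predetermined coefficients of either sign, such as momentum and gradient tracking.

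## 1 Introduction

Data-parallel training depends on averaging vectors held by $p$ different nodes. All-reduce does this exactly, but its global schedule makes every step wait for the slowest node. Jin, Yuan, Iandola and Keutzer [1] replaced it with gossip in two forms: (i) *pull*, where each node reads a random peer, and (ii) *push*, where each node writes to one. Gossip fell behind all-reduce in their largest experiments. They suspected asynchrony and the communication pattern, rather than the communication volume.

Plain pull and plain push are both inexact, because some nodes receive more weight than others by chance. For push, one extra scalar per message repairs this [2]. For pull, the exact methods we know attach a vector of length $p$ to every message [7, 8]. It has been unclear whether this difference is inherent when peers are uniformly random.

We ask two questions:

a. How accurately can the best pull protocol average in $T$ rounds?

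b. How much control information must a message carry before pull can match all-reduce?

We answer both for protocols that form weighted averages, with the weights chosen through arbitrary control messages. For uniformly random peers and $\log p\ll T\le p^{o(1)}$, the results are as follows.

| Pattern | Coefficients | Control bits | Relative error |
|---|---|---|---|
| push | nonnegative, adaptive | $O(T)$ | $e^{-\Omega(T)}$ |
| pull | nonnegative, adaptive | from $0$ to $p^{1-\delta}$ | optimum is $(1+o(1))/T$ |
| pull | nonnegative, adaptive | $O(p\log p)$ | exact with high probability once $T\ge C\log^4p$ |
| pull | signed, predetermined | none | optimum is $\Theta(1/T)$ |

The first row is push-sum [2], and the second is our main result. Asymptotically, $p^{1-\delta}$ control bits per message are worth no more than none.

## 2 Background

Node $j\in\{1,\dots,p\}$ holds an input $x_j\in\mathbb R^d$. The inputs are independent, with mean zero and identity covariance. We write $\delta_j$ for the $j$-th basis vector of $\mathbb R^p$ and $\mathbf 1$ for the all-ones vector. The nodes start at $\theta=0$ and minimize
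$$f(\theta)=\frac1p\sum_j\tfrac12\|\theta-x_j\|^2,\qquad \theta_*=\frac1p\sum_jx_j .$$
Our protocols output $\theta=\sum_jw_jx_j$, where the random weights $w$ are independent of the inputs. The *relative error* is
$$\mathcal E=\frac{\mathbb E[f(\theta)-f(\theta_*)]}{\mathbb E[f(0)-f(\theta_*)]}=p\,\mathbb E\|w-\mathbf 1/p\|^2 .$$
One gradient step with all-reduce gives $\mathcal E=0$.

### 2.1 Push-Gossip

A node that pushes knows that its message is delivered once, so it can give up exactly the mass that it sends. Push-sum [2] uses this to converge geometrically to the exact average, and it underlies stochastic gradient push [3]. Without its scalar weights, the average is preserved only in expectation. Data heterogeneity then enters the leading term of the known convergence bound [6].

### 2.2 Pull-Gossip

A node that is read does not know how often. The resulting error has been analyzed for memoryless update rules [4, 5]. On a static network it can be removed by estimating a Perron vector [7]. The recent PULM protocol [8] removes it on time-varying networks. Both send $p$ auxiliary numbers per message. Duplicate-insensitive sketches [9] avoid such a vector, but their cost grows polynomially with the required accuracy.

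### 2.3 Lower Bounds

Anonymous deterministic nodes cannot in general average by broadcast [10], but that argument does not apply to nodes with identifiers. The closest earlier result is by Kuhn and Oshman [11]. They prove polynomial lower bounds for aggregation on specially constructed directed networks, by reduction from communication complexity. Random gossip has no narrow cut for such a reduction: a set of $m\le p/2$ nodes exchanges on the order of $m$ messages with the other nodes in each round.

For random peers, Chen and Pandurangan [12] prove an $\Omega(p\log p)$ message bound for address-oblivious aggregation. Push and pull have been separated exponentially for rumor spreading with noisy messages [13]. Our messages are noiseless. A sequential relative of our problem is the random-query model [14, 15], in which a machine with little memory sees its input by sampling with replacement.

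## 3 Pull Protocols

### 3.1 Model

Let $p\ge4$ be even and $0\le\varepsilon\le1/2$. Group the nodes into pairs. Independently in each pair, a fair coin gives one node the hidden sign $\xi_j=+1$ and the other the sign $-1$. Put
$$q_j=\frac{1+\varepsilon\xi_j}{p},\qquad \nu=\frac1T+\varepsilon^2 .$$
In each round $t=1,\dots,T$, every node $v$ reads an independent peer $J_{t,v}\sim q$. The peer is not notified. The case $\varepsilon=0$ is the synchronous pull model of [1]. Positive $\varepsilon$ models nodes that are unequally easy to reach.

In each round, every node displays a *header* of $B$ bits and $k$ vectors. A reader learns the name of its peer and stores everything displayed. Its *history* $h_t(v)$ consists of its own name and the names and headers it has read in rounds $1,\dots,t$. All nodes share a random string that is independent of the inputs, signs and peers. After round $T$, node 1 outputs a vector.

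Each vector that a node displays or outputs is a linear combination of its own input and the vectors it has stored. We consider two classes.

* In an **averaging protocol**, the coefficients are nonnegative and sum to at most one. Headers and coefficients are arbitrary functions of the node's history and the shared string.
* In a **fixed linear protocol**, the coefficients are arbitrary real numbers that depend only on the node, the round and the shared string.

A gradient step of size $\alpha\le1$ maps $\theta$ to $(1-\alpha)\theta+\alpha x_j$, so gossiping SGD belongs to both classes. The first class also allows step sizes and mixing weights computed by any auxiliary protocol that fits in the headers, such as leader election, popularity estimation or duplicate detection. It contains ratio methods whose scalar weights are carried in the header. The second class contains gossiping SGD with momentum, and gradient tracking with fixed mixing weights.

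### 3.2 Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, if $(B+1)(Tk\ln p)^C\le p$, every averaging protocol satisfies*
$$\mathcal E\ \ge\ \Big(1-\frac{C}{\ln p}\Big)\frac{\nu}{1+\nu}.\tag{1}$$
*Furthermore,*
$$\big|\,\mathbb E\langle w,\xi\rangle-\varepsilon\,\mathbb E\|w\|_1\big|\ \le\ \frac{C(1+\sqrt{\mathcal E})}{\ln p}.\tag{2}$$

**Remark.** For $\varepsilon=0$, the bound (1) is asymptotically $1/(T+1)$. Inequality (2) describes what happens when data are correlated with reachability. Run the protocol on the inputs $x_j=\xi_j$, whose mean is zero. If its weights sum to one and $\mathbb E\|w\|^2=O(1/p)$, as a linear reduction of variance requires, then its expected output is $\varepsilon+o(1)$. This bias does not vanish as $p$ grows.

The proof follows each copy of an input until its weight becomes small. Up to that point, the copy almost never meets information about how many other copies were made. The small weights therefore favor nodes in proportion to how often they were read, and further averaging cannot undo this.

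**Theorem 2.** *If $kT+2\le p/4$, every fixed linear protocol satisfies $\mathcal E\ge\nu/8$.*

The proofs are in Sections 6.1 and 6.2.

## 4 Matching Protocols

In the *push model*, node $v$ sends its header and vectors to $J_{t,v}$ instead of reading from it.

**Theorem 3.** *For large $p$, there are averaging protocols with $k=1$ and the following guarantees.*

1. *In the pull model with $B=0$: $\mathcal E\le(1+o(1))\,\nu/(1+\nu)$ whenever $T/\ln p\to\infty$.*
2. *In the pull model with $B=O(p\log p)$ and $T=O(\log^4p)$: the output equals $\theta_*$ with probability at least $1-p^{-5}$.*
3. *In the push model with $B=O(T)$: $\mathcal E\le e^{-cT}$ for $T\ge C'\ln p$, where $c,C'>0$ are absolute constants.*

Fix $\delta>0$. Theorem 1 and part 1 determine the optimal error, including its leading constant, whenever $B\le p^{1-\delta}$, $Tk\le p^{\delta/(2C)}$ and $T\gg\log p$. Part 2 shows that the exponent of $p$ in the condition on $B$ cannot be improved. Part 3 is push-sum, with the argument of [2] adapted to our error measure and to $\varepsilon>0$. The proofs are in Section 6.3.

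## 5 Discussion

We return to the two questions.

a. *How accurately can the best pull protocol average in $T$ rounds?*

Among averaging protocols with short headers, the optimum is $(1+o(1))\,\nu/(1+\nu)$. Up to a rescaling of the output, this is the error of averaging all $pT$ reads as samples drawn with replacement. In the range of our theorems, neither class converges linearly, even on the easiest strongly convex problem. Reversing the direction of the messages gives geometric convergence.

b. *How much control information must a message carry before pull can match all-reduce?*

For averaging protocols with $T,k=p^{o(1)}$, it must carry $p^{1-o(1)}$ bits. Conversely, $O(p\log p)$ bits and polylogarithmically many rounds suffice.

We have not proved a lower bound for protocols that combine negative coefficients with adaptive headers, or for protocols that inspect the vectors. The latter would need a bound on total message size, since long vectors could carry the headers of Theorem 3. Silent reads and independently drawn peers are essential to the model: nodes that derive their peers from a shared seed can emulate a fixed all-reduce schedule.

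The constant $C$ is large, so Theorem 1 is asymptotic. Our results concern nodes with different data, and we do not claim that they explain the ImageNet measurements in [1].

## 6 Appendix

We use two standard facts.

**Bounded differences** [16]. Let $X$ be a function of $m$ independent variables that changes by at most $c$ when one variable changes. Alternatively, let $X$ be a function of a uniform permutation of $m$ items that changes by at most $c$ under a transposition (this case is due to Maurey). Then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2mc^2/2}$ for all real $\lambda$. Hence any family of at most $2^L$ such functions satisfies
$$\mathbb E\max|X-\mathbb EX|\le c\sqrt{2m(L+1)}.\tag{3}$$

**Rumor spreading** [17]. Under uniform push or uniform pull, with each call failing independently with probability $1/2$, a rumor reaches all nodes within $\tau=O(\log p)$ rounds with probability at least $1-p^{-10}$. Since $q_j\ge1/(2p)$, the same holds in our models.

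### 6.1 Analysis of averaging protocols

Put $n=\lceil\ln p\rceil$, $Y=Tn$ and $Q=Tkn$. By choosing $C$ large, we may assume that $p$ is large and that $(B+1)Q^{C_1}\le p$ for any absolute constant $C_1$ needed below. Let $N_{t,j}$ be the number of nodes that read $j$ in round $t$, and let $N_j=\sum_tN_{t,j}$.

**Proposition 4.** *Let $y_j=\psi(\xi_j,N_j)$ for a fixed function $\psi$, where $\mathbb E[N_jy_j]=0$ and $|y_j|\le\max(Y,N_j)$. Under the hypothesis of Theorem 1,*
$$\mathbb E\langle w,y\rangle\le O\big((1+\sqrt{\mathcal E})/Q\big).$$

*Proof of Theorem 1.* We have $\mathbb EN_j=T$ and $\mathbb E[N_j\xi_j]=\varepsilon T$. Taking $y_j=\pm(\xi_j-\varepsilon)$ gives (2).

For (1), we may assume $\mathcal E\le1$. Let
$$V=\operatorname{Var}N_j=T\Big(1-\frac{1+\varepsilon^2}p\Big)+\varepsilon^2T^2,\qquad y_j=T+\frac VT-N_j .$$
Then $\mathbb E[N_jy_j]=0$, $\langle\mathbf 1/p,y\rangle=V/T$ and $\mathbb E\|y\|^2=p(V+V^2/T^2)$. The proposition and Cauchy–Schwarz give
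$$V/T-O(1/Q)\le\mathbb E\langle\mathbf 1/p-w,y\rangle\le\sqrt{\mathcal E\,(V+V^2/T^2)}.$$
Since $V/T\ge1/2$ and $V/T^2=\nu(1-O(1/p))$, inequality (1) follows. ∎

We now prove the proposition. The shared string is held fixed until Section 6.1.5.

#### 6.1.1 Revealing the read counts

Give node $j$ the *slots* $(t,j,i)$, for $1\le i\le N_{t,j}$, and assign its readers in round $t$ to these slots in random order. This is the usual configuration model. Given the signs and all counts, the rounds are independent uniform bijections $\pi_1,\dots,\pi_T$ between the $p$ nodes and the $p$ slots of each round.

Let $\mathcal F_t$ be generated by the signs, all counts, and $\pi_1,\dots,\pi_t$. A slot $e=(t,j,i)$ has *source* $j$ and *label* $y_e=y_j$. Since the rounds are exchangeable,
$$\mathbb E[N_{t,j}\,y_j]=0\quad\text{for all }t,j.\tag{4}$$

Let $G\in\mathcal F_0$ be the event that $N_{t,j}\le n$ for all $t,j$. On $G$, every label satisfies $|y_e|\le Y$. Moreover $\mathbb P(G^c)\le pT(3/2)^n/n!$, which is eventually smaller than any fixed power of $1/p$.

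#### 6.1.2 Local exploration cannot predict a label

Suppose that before round $t$ every node has a *card*, which is an $\mathcal F_{t-1}$-measurable string. The card of a slot is that of its source. The *items* of a round are the nodes and that round's slots. A *query* of an item returns the name and card of its partner under $\pi_t$.

A *probe* is a deterministic procedure, run once for each slot $e=(s,j,i)$.

* It is told $s$ and $j$, but not $i$.
* In round $s$, it queries $e$ and nothing else.
* In every other round, it adaptively queries items by name. It never queries an item that has already occurred in one of its queries or answers in that round.
* After round $T$, it outputs $g_e\in[-1,1]$.

**Lemma 5.** *Suppose that on $G$, for all bijections and in every round, each run makes at most $D$ queries, each item is queried by at most $D$ runs, and each answer is encoded in $\ell$ bits. Then*
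$$\mathbb E\Big[1_G\sum_ey_eg_e\Big]\le O\big(T^3n^2D^2\sqrt{p\ell}\big).$$

*Proof.* A *script* for a round is a list of $D$ node answers and $D$ slot answers, each an arbitrary $\ell$-bit string. It answers the $m$-th query by its $m$-th entry of the appropriate type. If scripted answers leave the probe undefined or make it exceed $D$ queries, let it output zero.

Let $\phi$ be a sequence of scripts for rounds $t+1,\dots,T$. There are at most $2^L$ such sequences, where $L=2TD\ell$. Write $g_e^t(\phi)$ for the output when rounds up to $t$ are answered truthfully and later rounds are answered by $\phi$. Put
$$M_t=\max_\phi\sum_ey_e\,g_e^t(\phi).$$
Then $M_T=\sum_ey_eg_e$. We compare $M_t$ with $M_{t-1}$, conditionally on $\mathcal F_{t-1}$ and on the event $G$.

Fix $\phi$. A transposition of $\pi_t$ changes the partners of four items and changes no card of round $t$. A run that queried none of these items is unaffected. The sum therefore changes by at most $8DY$, and (3) gives
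$$\mathbb E[M_t\mid\mathcal F_{t-1}]\le\max_\phi\sum_ey_e\,\mathbb E[g_e^t(\phi)\mid\mathcal F_{t-1}]+O(DY\sqrt{pL}).$$

Let $\chi$ be a random script made of independent uniform nodes and slots of round $t$, with their true cards. Its law is the same for every $e$. Each truthful answer is uniform among the items of the opposite type that have not yet occurred, and at most $D$ have occurred. The truthful and scripted answers of one run can thus be coupled to agree with probability at least $1-D^2/p$. Hence
$$\big|\mathbb E[g_e^t(\phi)\mid\mathcal F_{t-1}]-\mathbb E_\chi\, g_e^{t-1}(\chi,\phi)\big|\le2D^2/p .$$
There are $pT$ slots, and $\sum_ey_eg_e^{t-1}(\chi,\phi)\le M_{t-1}$ for every $\chi$. Therefore
$$\mathbb E[M_t\mid\mathcal F_{t-1}]\le M_{t-1}+2TYD^2+O(DY\sqrt{pL}).\tag{5}$$

It remains to bound $M_0$. The output $g_e^0(\phi)$ is a deterministic function $g_\phi(s,j)$, so
$$M_0=\max_\phi X_\phi,\qquad X_\phi=\sum_{s,j}N_{s,j}\,y_j\,g_\phi(s,j).$$
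By (4), $\mathbb EX_\phi=0$. Define $\hat X_\phi$ by replacing each $N_{s,j}$ with $\min(N_{s,j},n)$, also inside $y_j$. It agrees with $X_\phi$ on $G$, and both are bounded by $p^{O(1)}$. Thus $|\mathbb E\hat X_\phi|\le1$.

Generate each read by choosing a uniform pair, and then its positive member with probability $(1+\varepsilon)/2$. These $pT$ choices and the $p/2$ coins for the signs are independent. Changing one of them affects the terms of at most two nodes, so it changes $\hat X_\phi$ by at most $4Y^2$. By (3),
$$\mathbb E[1_GM_0]\le1+O(Y^2\sqrt{pTL}).$$
Adding (5) over $t$ proves the lemma. ∎

#### 6.1.3 Decomposing the weights

Work on $G$, and put $K=Q^{19}$ and $\Lambda=Q^{25}$. The following bookkeeping is used only in the analysis.

Each read creates a *token*, which has the source and label of its slot. We name a token by its round and its reader. Order the tokens lexicographically by name, and write $e'\succ e$ when $e'$ comes later.

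Index the $pTk$ received vectors by $z$. For every $z$ and token $e$ we define a *share* $a_z(e)\ge0$, and split it as
$$\alpha_z(e)=\lfloor Ka_z(e)\rfloor/K,\qquad\rho_z(e)=a_z(e)-\alpha_z(e)\in[0,1/K).$$
A node *holds* $e$ once it has received a vector in which $e$ has a positive share. A token is *retired* once it has more than $\Lambda$ holders.

The shares are defined round by round. Suppose that $z=c_0x_j+\sum_{z'}c_{z'}z'$ is received from $j$ by the read that creates $e_0$. Then:

* $a_z(e_0)=c_0$;
* $a_z(e)=\sum_{z'}c_{z'}\alpha_{z'}(e)$ if $e$ was created in an earlier round and is not retired at the start of this round;
* all other shares are zero.

By induction, $\sum_ea_z(e)\le1$. Thus each $\alpha_z$ has at most $K$ nonzero entries, and one read gives positive shares to at most $TkK$ tokens. It follows that:

* every node holds at most $A=T^2kK\le Q^{21}$ tokens;
* every token has at most $\Lambda'=(n+1)\Lambda$ holders;
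* at most $pA/\Lambda$ tokens are ever retired.

For a function $a$ on tokens, write $[a]=\sum_ea(e)\delta_{\operatorname{source}(e)}$. Let $u_z\in\mathbb R^p$ be the weight vector of $z$, and let $r_z=u_z-[\alpha_z]$. The definitions give
$$r_z=[\rho_z]+d_z+\sum_{z'}c_{z'}r_{z'},$$
where $d_z\ge0$ is supported on the sources of retired tokens. Unrolling this recursion from the output yields
$$w=\sum_z\lambda_z[\rho_z]+w',\qquad \lambda_z\ge0,\quad\sum_z\lambda_z\le T,\quad w'\ge0.\tag{6}$$
Here $w'$ is supported on node 1 and on the sources of tokens that are retired or held by node 1.

To see the bound on $\sum_z\lambda_z$, start a walk at the output. From each vector, move to one of its constituents with probability equal to its coefficient, and stop with the remaining probability. Then $\lambda_z$ is the probability of visiting $z$, and the walk visits at most $T$ received vectors.

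#### 6.1.4 The remainders are balanced

Let $S_z=\sum_e\rho_z(e)y_e$.

**Lemma 6.** $\displaystyle\mathbb E\Big[1_G\sum_zS_z^4\Big]\le\frac{100\,pTkY^4}{K^2}+Q^{O(1)}\sqrt{p(B+1)}.$

*Proof.* We first bound $\sum_zS_z^4$ by an expression of the form in Lemma 5, and then construct the probe.

**A deterministic inequality.** Put $\gamma=5Y^2/K$ and
$$S_z^e=\sum_{e'\succ e}\rho_z(e')y_{e'},\qquad R_z^e=(S_z^e)^2+\gamma\Big(2-\sum_{e'\succ e}\rho_z(e')\Big).$$
Fix $z$ and add the tokens one at a time, from latest to earliest. Dropping indices, one addition changes $R$ to
$$R'=R+2\rho yS-b,\qquad b=\rho\gamma-\rho^2y^2 .$$
We have $4\rho^2y^2\le b\le\gamma$ and $R\ge S^2+\gamma$. Consequently,
$$
\begin{aligned}
R'^2&\le R^2+4\rho ySR-2bR+8\rho^2y^2S^2+2b^2\\
&\le R^2+4\rho ySR+2b(S^2+b-R)\\
&\le R^2+4\rho ySR .
\end{aligned}
$$
Initially $R=2\gamma$, and at the end $R\ge S_z^2$. Summing over tokens and over $z$ gives
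$$\sum_zS_z^4\le4\gamma^2pTk+\sum_ey_e\Gamma_e,\qquad \Gamma_e=4\sum_z\rho_z(e)S_z^eR_z^e.\tag{7}$$
Since $|S_z^e|\le Y$ and $R_z^e\le11Y^2$, we have $|\Gamma_e|\le44Y^3Tk\Lambda'=Q^{O(1)}$. By Lemma 5, it suffices to compute $\Gamma_e$, divided by this bound, with a probe that has $D=Q^{O(1)}$ and $\ell=(B+1)Q^{O(1)}$.

**Cards.** The *profile* of a node $v$ consists of its current history, its sign, and the counts $N_{1,v},\dots,N_{T,v}$. The *record* of a token $e$ consists of its name, its label, the profiles of its holders, and the values $\alpha_z(e)$ for all vectors that they store.

The card of a node consists of its profile and the records of the tokens it holds. The bounds in Section 6.1.3 show that an answer can be encoded in $(B+1)Q^{O(1)}$ bits.

A record can be advanced by one round from the profiles of both ends of every read that involves one of its holders. Indeed, profiles determine the displayed headers and coefficients, and the record shows whether the token is retired. The record of a new token is determined by the profiles of its reader and its source.

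**The probe.** Consider the token $e$ created in round $s$ with source $j$. Before round $s$, the probe queries node $j$ in each round, and so learns $h_{s-1}(j)$. In round $s$, it queries its own slot. From then on it maintains this invariant:

> The probe knows the record of $e$, except possibly its label, and the record of every token $e'\succ e$ that has a holder in common with $e$.

The invariant holds after round $s$, since no such $e'$ exists yet. In each later round the probe takes two steps, skipping any item that has already occurred.

1. It queries all holders of $e$, and then all their slots in this round. This determines the set $W$ of holders of $e$ after the round. For each $v\in W$, the probe now knows the profiles of $v$ and its peer, and the records of all tokens $e'\succ e$ that either held before the round. If $v$ is an old holder, this follows from the invariant and the peer's card. If $v$ is new, its peer is an old holder, and the card of $v$ was returned by a slot query.

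2. For every token found in step 1, it queries all holders and all their slots in this round. If an item is skipped, its partner's profile is already known: queried items belong to nodes with known profiles, and answers come with cards.

The probe can now advance all these records, and can form the records of the tokens just created by nodes in $W$. Any token held by $v\in W$ after the round was held before by $v$ or its peer, or was just created by $v$. Thus the invariant is restored.

The probe can also compute each term of $\Gamma_e$. If $z$ was received by the read that created $e$, then $S_z^e=0$. Otherwise, $\rho_z(e)>0$ implies that the sender of $z$ held $e$. Every later token with a share in $z$ was then held by that sender or created by that read. Its remainder and label are known to the probe.

**Counting queries.** A run makes $O(nA\Lambda'^2)$ queries per round. The run for $e$ queries a node $v$, or a slot of $v$, only in the following cases.

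* The node $v$ is the source of $e$. This accounts for at most $Tn$ runs.
* The node $v$ holds $e$. This accounts for at most $A$ runs.
* The node $v$ holds a token that is also held by some $u$, and either $u$ or one of its readers in this round holds $e$ after the round. This accounts for at most $A\Lambda'(n+1)A$ runs.

Hence $D=Q^{O(1)}$, and Lemma 5 applied to (7) completes the proof. ∎

#### 6.1.5 Proof of Proposition 4

Call $z$ *bad* if $|S_z|>1/(TQ)$. Let $H$ consist of node 1 and the sources of all tokens that are retired, are held by node 1, or have a positive share in a bad vector. Then
$$|H|\le1+A+\frac{pA}{\Lambda}+A(TQ)^4\sum_zS_z^4 .$$
Using Lemma 6 and $A\le Q^2K$, we obtain
$$\mathbb E[1_G|H|]\le1+Q^{21}+\frac p{Q^4}+\frac{100\,pQ^{15}}K+Q^{O(1)}\sqrt{p(B+1)}=O\Big(\frac p{Q^4}\Big).$$
This bound is uniform in the shared string, so we may now average over that string too.

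In (6), the vectors that are not bad contribute at most $1/Q$ to $\langle w,y\rangle$. The rest of $w$ is nonnegative, is at most $w$ coordinatewise, and is supported on $H$. Therefore, on $G$,
$$\langle w,y\rangle\le\frac1Q+Y\sum_{j\in H}w_j\le\frac1Q+Y\|w\|\sqrt{|H|}.$$
By the triangle inequality, $(\mathbb E\|w\|^2)^{1/2}\le(1+\sqrt{\mathcal E})/\sqrt p$. Cauchy–Schwarz and $Y\le Q$ now give
$$\mathbb E[1_G\langle w,y\rangle]\le O\big((1+\sqrt{\mathcal E})/Q\big).$$
The complement of $G$ contributes at most $pT\,\mathbb P(G^c)\le1/Q$. ∎

### 6.2 Analysis of fixed linear protocols

*Proof of Theorem 2.* Fix the shared string, and for now also the signs. Let $U_{t,j}\in\mathbb R^{k\times p}$ contain the weights of the vectors displayed by $j$ in round $t$. For deterministic $c_{t,j}\in\mathbb R^k$ and $C_{t,j,s}\in\mathbb R^{k\times k}$,
$$U_{t,j}=c_{t,j}\delta_j^{\mathsf T}+\sum_{s<t}C_{t,j,s}U_{s,J_{s,j}}.\tag{8}$$
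Put $\bar U_t=\sum_jq_jU_{t,j}$.

The expectation of $w^{\mathsf T}$ given the peers of the first $t$ rounds is a linear combination, with deterministic coefficients, of the $\delta_j^{\mathsf T}$ and the rows received so far. This follows by backward induction: averaging over round $t$ replaces $U_{t,J_{t,v}}$ by $\bar U_t$, which expands by (8).

Let $b_{t,v}^{\mathsf T}$ be the coefficient of $U_{t,J_{t,v}}$ in this expression at time $t$. Define
$$b_t=\sum_vb_{t,v},\qquad m_{t,j}=b_t^{\mathsf T}c_{t,j},\qquad m_j=\sum_tm_{t,j}.$$
The same induction gives $\mathbb Ew_j=q_jm_j$ for $j\ne1$. Write $\mu_j=pq_jm_j$.

**The term $1/T$.** The martingale increment in round $t$ is $\sum_vb_{t,v}^{\mathsf T}(U_{t,J_{t,v}}-\bar U_t)$. Its terms are conditionally independent and centered. By Cauchy–Schwarz, its second moment is at least
$$\frac1p\sum_jq_j\,\mathbb E\|b_t^{\mathsf T}(U_{t,j}-\bar U_t)\|^2 .$$
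Let $P$ be the projection orthogonal to all rows of $\mathbb E\bar U_1,\dots,\mathbb E\bar U_T$. Then $\operatorname{tr}P\ge p-kT$, and (8) gives
$$\mathbb E[b_t^{\mathsf T}(U_{t,j}-\bar U_t)]P=m_{t,j}\delta_j^{\mathsf T}P .$$
Jensen's inequality and $\sum_tm_{t,j}^2\ge m_j^2/T$ yield
$$\mathbb E\|w-\mathbb Ew\|^2\ge\frac1{pT}\sum_jq_jP_{jj}m_j^2 .$$
Adding the squared bias and using $pq_j\le3/2$, we get
$$p\,\mathbb E\|w-\mathbf 1/p\|^2\ge\frac1p\sum_{j\ne1}\Big[(\mu_j-1)^2+\frac{2P_{jj}}{3T}\mu_j^2\Big].\tag{9}$$
The minimum of $(\mu-1)^2+a\mu^2$ is $a/(1+a)$, which is at least $3a/5$ for $0\le a\le2/3$. Also $\sum_{j\ne1}P_{jj}\ge3p/4$. Hence $\mathcal E\ge3/(10T)$.

**The term $\varepsilon^2$.** Let $\mathcal C\subseteq\mathbb R^p$ be spanned by $\mathbf 1$, $\delta_1$ and the $kT$ vectors $((c_{t,j})_a)_{j\le p}$, for $t\le T$ and $a\le k$. This subspace contains $m$ and does not depend on the signs. Since $1/(1+\varepsilon\xi_j)=(1-\varepsilon\xi_j)/(1-\varepsilon^2)$,
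$$\sum_{j\ne1}(\mu_j-1)^2\ge(1-\varepsilon)^2\sum_{j\ne1}\Big(m_j-\frac{1-\varepsilon\xi_j}{1-\varepsilon^2}\Big)^2\ge\frac{\varepsilon^2}{(1+\varepsilon)^2}\operatorname{dist}(\xi,\mathcal C)^2 .$$
Now average over the signs. Because $\mathbb E\xi\xi^{\mathsf T}\preceq2I$, the expected squared distance is at least $p-2(kT+2)\ge p/2$. Thus (9) gives $\mathcal E\ge2\varepsilon^2/9$.

Together, the two bounds give $\nu\le(10/3+9/2)\mathcal E\le8\mathcal E$. ∎

### 6.3 Analysis of the matching protocols

#### 6.3.1 Pull without headers

Let $\beta=\sqrt{(\ln p)/T}$, $T_2=\lceil2\sqrt{T\ln p}\rceil$ and $T_1=T-T_2$. For the first $T_1$ rounds, every node displays its input and averages what it reads. For the remaining $T_2$ rounds, it displays its current value and moves a fraction $\beta$ toward the value it reads.

Given the signs, the weight vectors $u_v$ after the first stage are independent, with mean $q$ and $\mathbb E\|u_v-q\|^2\le1/T_1$. Node 1 ends with $\tilde w=\sum_v\lambda_vu_v$, where $\lambda$ is a probability vector that is conditionally independent of the $u_v$. Hence
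$$p\,\mathbb E\|\tilde w-\mathbf 1/p\|^2\le\varepsilon^2+p\,\mathbb E\|\lambda\|^2/T_1 .$$

The quantity $\mathbb E\|\lambda\|^2$ is the probability that two walks, run backward from node 1 through the second stage, end together. Each walk independently follows its current node's read with probability $\beta$. Their probability $c_t$ of being together after $t$ steps satisfies
$$c_{t+1}\le(1-2\beta(1-\beta))c_t+2\beta(1+\varepsilon)/p .$$
Thus $\mathbb E\|\lambda\|^2\le p^{-2}+(1+\varepsilon)/((1-\beta)p)$. Since $\varepsilon/T\le\nu/\sqrt T$, the relative error of $\tilde w$ is at most $(1+o(1))\nu$.

Output $w=\tilde w/(1+\nu)$. As $\tilde w-\mathbf 1/p$ is orthogonal to $\mathbf 1$,
$$\mathcal E\le\frac{(1+o(1))\nu+\nu^2}{(1+\nu)^2}=(1+o(1))\frac\nu{1+\nu}.\qquad∎$$

#### 6.3.2 Pull with long headers

A *step* is one round in which vectors are read, followed by $\tau$ rounds in which headers spread the table of all $p$ peer choices of that round. A partial table takes $O(p\log p)$ bits. With probability at least $1-p^{-9}$ per step, all nodes learn the whole table and can follow a common plan.

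The plan maintains a partition of the inputs into $m$ blocks, initially singletons. Each block has its own leader, who can form the block's average. A *phase* has two parts.

**Replication.** Initially each block is displayed by $c=1$ node, its leader. While $mc\le p/4$, double $c$ as follows. A free node that reads a block becomes one of its displayers, until that block has $2c$ of them.

At least $p/2$ nodes are always free. The number of free nodes that read a given block in one step is therefore binomial with mean at least $c/4$. By the Paley–Zygmund inequality, it is at least $c/8$ with probability at least $1/20$. Thus $O(\log p)$ steps complete the doubling for all blocks with probability at least $1-p^{-9}$.

**Merging.** Now $mc>p/4$. Mark $\lceil m/2\rceil$ blocks as targets and take one step. Each target that is read by the leader of a non-target block merges with one such block. That leader combines the two averages in proportion to their sizes.

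For $m\ge2$ there are at least $m/3$ non-target leaders. Each reads a given target with probability at least $c/(2p)>1/(8m)$. A target therefore merges with probability at least $1-e^{-1/24}>1/25$. The expectation of $m-1$ shrinks by a factor of at most $49/50$ per phase.

After $O(\log p)$ phases, one block remains with probability at least $1-p^{-9}$. Its average is then spread as a rumor. This takes $O(\log^3p)$ steps, or $O(\log^4p)$ rounds. A union bound gives failure probability at most $p^{-5}$. ∎

#### 6.3.3 Push

Node $v$ starts with the pair $(x_v,1)$. In each round it keeps half of its pair, sends the other half, and adds the pairs it receives. Let $u_v$ be the weight vector of the first component and $\omega_v$ the second component. The node transmits their ratio and puts $\omega_v$ in the header, which takes $O(T+\log p)$ bits. This is an averaging protocol.

Put $d_v=u_v-\omega_v\mathbf 1/p$ and $\Phi_t=\sum_v\|d_v\|^2$. Mass is conserved, so $\sum_vd_v=0$. Expanding one round gives
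$$\mathbb E[\Phi_{t+1}\mid\text{signs and past}]=\Big(\frac12-\frac{\|q\|^2}4\Big)\Phi_t .$$
Hence $\mathbb E\Phi_t\le p2^{-t}$.

At any time, some node has $\omega_v\ge1$. If a rumor from that node would reach everyone in the next $\tau$ rounds, then all scalar weights are at least $2^{-\tau}$ at the end of those rounds. At that time $t$,
$$\max_v\|u_v/\omega_v-\mathbf 1/p\|^2\le4^\tau\Phi_t .$$
By convexity, this maximum never increases and is always at most one. Splitting the last half of the execution into windows of $\tau$ rounds gives
$$\mathcal E\le p\Big(4^\tau\sum_{t\ge T/2}p2^{-t}+p^{-10\lfloor T/(2\tau)\rfloor}\Big).$$
Since $\tau=O(\log p)$, this is at most $e^{-cT}$ for $T\ge C'\ln p$. ∎
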